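\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{enumerate,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}

\title{On the length of the trajectories of the alternating algorithm and the convergence of its summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
\noindent\textbf{\textsf{Abstract.}} We study whether the alternating algorithm, which computes the best approximation from the closed sum of two closed subspaces, also splits it into two summands. In a Banach space which is convex of power type $\rho$ and smooth of power type $\sigma$, we show that the trajectories have finite length, and hence that the summands converge, if the conjugate exponents satisfy $\sigma^*<(\rho^*)^2$. For all other exponents we construct a space of this kind in which the norms of the summands can tend to infinity. In an infinite-dimensional real $L_p$-space, $1<p<\infty$, the summands converge for all pairs with closed sum and all starting points if and only if $4/3<p<2+\sqrt2$.
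\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space which is uniformly convex and uniformly smooth. For a closed linear subspace $M$ we write $P_Mx$ for the point of $M$ nearest to $x$. Given a second closed subspace $N$, the \emph{alternating algorithm} generates the sequence
\begin{equation}\label{eq:alg}
x_0:=x,\qquad x_{2n+1}:=(I-P_M)x_{2n},\qquad x_{2n+2}:=(I-P_N)x_{2n+1}.
\end{equation}
Its approximation to $x$ after $n$ steps is $x-x_n=u_n+v_n$, where
\[
u_n:=\sum_{k\le n,\ k\text{ odd}}(x_{k-1}-x_k)\in M,\qquad
v_n:=\sum_{2\le k\le n,\ k\text{ even}}(x_{k-1}-x_k)\in N.
\]
We call $u_n$ and $v_n$ the \emph{summands}. When a function is approximated by a sum of functions of fewer variables, as in~\cite{LC}, they are what one wants to compute. They converge whenever the trajectory has \emph{finite length}, that is, whenever $\Lambda_n:=\sum_{k=1}^n\|x_k-x_{k-1}\|$ stays bounded.

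The convergence of $(x_n)$ goes back to J.~von~Neumann~\cite{vN} for Hilbert spaces and to W.~J.~Stiles~\cite{St} for finite-dimensional spaces. F.~Deutsch proved in~\cite{De} that $u_n+v_n\to P_{M+N}x$ whenever $M+N$ is closed. In~\cite{Pi}, A.~Pinkus extended this to finitely many subspaces and asked about the rate of convergence. C.~Bargetz and E.~Medjic obtained linear convergence in~\cite{BM} for spaces which are convex and smooth of power type, under a regularity condition on the pair $(M,N)$. If both power types equal two, closedness of the sum is all they need.

\begin{theorem}[{Corollary~5.5 in~\cite{BM}}]\label{thm:BM}
If $X$ is $2$-convex and $2$-smooth and $M+N$ is closed, then for each $x\in X$ there are $C>0$ and $q\in(0,1)$ with $\|x_n-(I-P_{M+N})x\|\le Cq^n$ for all $n$.
\end{theorem}

In these spaces the trajectories therefore have finite length and the summands converge. In Hilbert spaces, the summands have been studied in connection with backfitting, see e.g.~\cite{AK}. Finite length was established there by C.~S.~G\"unt\"urk and N.~T.~Thao in~\cite{GT} for projections, in any order, onto an innately regular finite family of subspaces; see~\cite{BT} for recent extensions and limiting examples. In a general space, Deutsch's theorem and the open mapping theorem give convergence of the summands only modulo $M\cap N$.

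We determine exactly how far the power types in Theorem~\ref{thm:BM} can be relaxed before finite length and convergence of the summands are lost. For closed sums, both hold in all $\rho$-convex and $\sigma$-smooth spaces if and only if $\sigma^*<(\rho^*)^2$, see Corollary~\ref{cor:class}. In an infinite-dimensional $L_p$-space, $1<p<\infty$, they hold for all closed sums if and only if
\[
\frac43<p<2+\sqrt2 .
\]
For every other $p$, including the two endpoints, the summands can be unbounded, see Theorem~\ref{thm:Lp}. For $p>3+\sqrt5$ this already happens when a function on the unit cube is approximated by sums $g(s,w)+h(t,w)$.

The main part of the work is the construction in Section~\ref{sec:div}. The upper bounds use known ideas. Estimates like Lemma~\ref{lem:energy} are familiar from subspace correction methods, see X.-C.~Tai and J.~Xu~\cite{TX} and J.~Park~\cite{Pa}, and deducing finite length from the decrease of an energy is the usual \L{}ojasiewicz argument, see e.g.~\cite{ABS}.

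\section{Preliminaries and Notation}

All spaces are real, and $q^*=q/(q-1)$. We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The constant may depend on the space, the subspaces and the starting point, but never on running indices or variables.

Throughout, $1<\sigma\le2\le\rho<\infty$. A space is \emph{$\rho$-convex} if its modulus of convexity satisfies $\delta_X(\varepsilon)\gtrsim\varepsilon^\rho$, and \emph{$\sigma$-smooth} if its modulus of smoothness satisfies $\rho_X(\tau)\lesssim\tau^\sigma$. The dual of a $\sigma$-smooth space is $\sigma^*$-convex, and $L_p$ is $\max\{p,2\}$-convex and $\min\{p,2\}$-smooth; see~\cite[Section~1.e]{LT}. For $\sigma<\rho$ we set
\begin{equation}\label{eq:beta}
\ell:=\frac{\rho-\sigma}{\sigma-1}\qquad\text{and}\qquad\beta:=\frac1{\rho^*}-\frac1\ell .
\end{equation}
Since $\sigma^*/\rho^*=1+\ell/\rho$ and $\rho^*=1+\rho^*/\rho$, we have $\beta<0$ if and only if $\sigma^*<(\rho^*)^2$.

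For $q>1$, the duality mapping $j_q$ is the derivative of $\frac1q\|\cdot\|^q$, and the \emph{Bregman distance} is
\[
D_q(x,y)=\tfrac1q\|x\|^q-\tfrac1q\|y\|^q-\langle j_q(y),x-y\rangle .
\]
The functional $j_q(x-P_Mx)$ vanishes on $M$. We need the following consequence of the inequalities of Z.~B.~Xu and G.~F.~Roach~\cite{XR}.

\begin{proposition}\label{prop:D}
Let $\sigma\le q\le\rho$. A smooth Banach space is $\rho$-convex and $\sigma$-smooth if and only if
\begin{equation}\label{eq:D}
\|x-y\|^\rho\lesssim D_q(x,y)\lesssim\|x-y\|^\sigma
\end{equation}
on bounded sets. In this case also $\|j_q(x)-j_q(y)\|^{\sigma^*}\lesssim D_q(x,y)$ on bounded sets.
\end{proposition}

\begin{proof}
The necessity of~\eqref{eq:D} is Proposition~2.9 in~\cite{BM}. Applied to the dual space it gives the last assertion, because $D_q(x,y)=D_{q^*}(j_q(y),j_q(x))$. For the converse, let $x,y$ be unit vectors and $m=(x+y)/2$. The inequality $t^q-1\ge q(t-1)$ yields
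\begin{align*}
2-2\|m\|&\ge D_q(x,m)+D_q(y,m),\\
\|x+\tau y\|+\|x-\tau y\|-2&\le D_q(x+\tau y,x)+D_q(x-\tau y,x),
\end{align*}
and~\eqref{eq:D} gives the required bounds on both moduli.
\end{proof}

Finally, let $H$ be a separable Hilbert space with norm $|\cdot|$. Mapping an orthonormal basis to independent standard Gaussian variables defines a linear map $G\colon H\to L_p[0,1]$ such that $Ga$ is a centred Gaussian variable of variance $|a|^2$. In particular, $G$ is a multiple of an isometry.

\section{Summability properties of the alternating algorithm}

The results of this section hold for any finite number of subspaces. Let $M_1,\dots,M_r$ be closed subspaces and extend their numbering periodically. We consider the sequence
\begin{equation}\label{eq:cyclic}
x_0:=x,\qquad x_n:=(I-P_{M_n})x_{n-1},
\end{equation}
which for $r=2$ is~\eqref{eq:alg}.

\begin{lemma}\label{lem:energy}
Let $X$ be $\rho$-convex and $\sigma$-smooth with $\sigma<\rho$, let $E=M_1+\dots+M_r$ be closed and let $z=x-P_Ex$. Then for $n\ge1$,
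\[
\|x_n-z\|^\rho+\sum_{k>n}\|x_k-x_{k-1}\|^\rho\lesssim n^{-\rho/\ell}.
\]
\end{lemma}

\begin{proof}
All points involved have norm at most $\|x\|$, so Proposition~\ref{prop:D} applies with $q=2$. Put $j=j_2$ and $e_n=\frac12(\|x_n\|^2-\|z\|^2)$. As $j(z)$ vanishes on $E$ and $j(x_n)$ vanishes on $M_n$ for $n\geq1$, we have
\[
e_n=D_2(x_n,z)\qquad\text{and}\qquad e_{n-1}-e_n=D_2(x_{n-1},x_n).
\]
It is therefore enough to show that $e_n\lesssim n^{-\rho/\ell}$.

By the open mapping theorem, $x_n-z=w_1+\dots+w_r$ with $w_i\in M_{n+i}$ and $\|w_i\|\lesssim\|x_n-z\|\lesssim e_n^{1/\rho}$. Convexity and Proposition~\ref{prop:D} give
\[
e_n\le\langle j(x_n),x_n-z\rangle=\sum_{i=1}^r\langle j(x_n)-j(x_{n+i}),w_i\rangle\lesssim(e_n-e_{n+r})^{1/\sigma^*}e_n^{1/\rho}.
\]
Hence $e_n-e_{n+r}\gtrsim e_n^{\sigma^*/\rho^*}=e_n^{1+\ell/\rho}$. As long as $e_{n+r}>0$, the mean value theorem turns this into $e_{n+r}^{-\ell/\rho}-e_n^{-\ell/\rho}\gtrsim1$, and summation finishes the proof.
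\end{proof}

\begin{theorem}\label{thm:upper}
Let $X$ be $\rho$-convex and $\sigma$-smooth with $\sigma<\rho$, and let $M_1,\dots,M_r$ be closed subspaces with closed sum. For every $x\in X$ the sequence~\eqref{eq:cyclic} has the following properties.
\begin{enumerate}[(i)]
\item If $\beta<0$, it has finite length and $\sum_{k>n}\|x_k-x_{k-1}\|\lesssim n^\beta$.
\item If $\beta=0$, then $\Lambda_n\lesssim\log(n+1)$.
\item If $\beta>0$, then $\Lambda_n\lesssim n^\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
By H\"older's inequality and Lemma~\ref{lem:energy},
\[
\sum_{n<k\le2n}\|x_k-x_{k-1}\|\lesssim n^{1/\rho^*}n^{-1/\ell}=n^\beta .
\]
All three assertions follow by summing over dyadic blocks.
\end{proof}

\section{Divergence behaviour of the summands}\label{sec:div}

We now show that Theorem~\ref{thm:upper} is sharp, and that the steps taken in $M$ can add up with almost no cancellation. We use a point at which the norm is as curved as its power types permit in some directions, and as flat as they permit in others.

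\begin{definition}
Let $H$ be a separable infinite-dimensional Hilbert space. A \emph{$(\sigma,\rho)$-section} of $X$ consists of a point $z\in X$ and an isomorphic embedding $J\colon H^3\to X$ such that, for some $q>1$,
\begin{equation}\label{eq:section}
\|z+J(a,b,c)\|^q=\phi(|a|)+\psi(|b|)+\psi(|c|),\qquad a,b,c\in H.
\end{equation}
Here $\phi,\psi\in C^1[0,\infty)$ are strictly increasing and satisfy $\phi'(t)\asymp t^{\sigma-1}$ and $\psi'(t)\asymp t^{\rho-1}$ on $[0,1]$.
\end{definition}

\begin{lemma}\label{lem:spaces}
The following spaces are $\rho$-convex and $\sigma$-smooth and have a $(\sigma,\rho)$-section:
\begin{enumerate}[(i)]
\item $X_{\sigma,\rho}:=(\mathbb R\oplus_\sigma H)\oplus_\rho H\oplus_\rho H$,
\item $L_p[0,1]$ for $1<p<\infty$, $p\ne2$, with $\sigma=\min\{p,2\}$ and $\rho=\max\{p,2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Both $H$ and $\mathbb R\oplus_\sigma H$ embed isometrically into $L_\sigma$, so they satisfy~\eqref{eq:D} with $q=\rho$. Since $D_\rho$ is additive over the three factors, $X_{\sigma,\rho}$ satisfies~\eqref{eq:D} too. The section is given by
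\[
\|((1,a),b,c)\|^\rho=(1+|a|^\sigma)^{\rho/\sigma}+|b|^\rho+|c|^\rho.
\]

(ii) Identify $L_p[0,1]$ with $L_p\oplus_pL_p\oplus_pL_p$ and set $J(a,b,c)=(Ga,Gb,Gc)$. Let $g$ be a standard Gaussian variable. Then $\|Ga\|^p=|a|^p\,\mathbb E|g|^p$ and $\|1+Ga\|^p=\omega(|a|)$, where $\omega(t)=\mathbb E|1+tg|^p$ is even, strictly convex and continuously differentiable. Writing $j(y)=|y|^{p-1}\operatorname{sgn}y$, we have $|j(1+y)-1|\lesssim|y|+|y|^p$. Dominated convergence shows that
\[
\frac{\omega'(t)}t=p\,\mathbb E\Big[g\,\frac{j(1+tg)-1}t\Big]\xrightarrow[t\to0]{}p(p-1),
\]
so $\omega'(t)\asymp t$ on $[0,1]$. We take $q=p$, with $z=(1,0,0)$ if $p>2$ and $z=(0,1,1)$ if $p<2$.
\end{proof}

For the next two lemmas, fix a $\rho$-convex and $\sigma$-smooth space $X$, $\sigma<\rho$, with a $(\sigma,\rho)$-section. We realise the Hilbert space as
\[
H=L_2\big((0,1),\lambda s^{\lambda-1}\,\mathrm ds\big),\qquad\lambda:=\rho^*/\ell,
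\]
and denote by $\Gamma$ the operator of multiplication by $s$. We use the closed subspaces
\begin{equation}\label{eq:MN}
M=\{J(a,a+\Gamma c,c):a,c\in H\},\qquad N=\{J(a,-a-\Gamma c,c):a,c\in H\}.
\end{equation}
Their sum is the closed subspace $J(H^3)$, because
\begin{equation}\label{eq:split}
(a,b,c)=(a',a'+\Gamma c,c)+(a'',-a'',0)
\end{equation}
for $a'=\frac12(a+b-\Gamma c)$ and $a''=\frac12(a-b+\Gamma c)$. The starting point is $x=z+J(0,\varepsilon\mathbf 1,0)$ with a small $\varepsilon\in(0,1)$. By~\eqref{eq:section} we have $x-P_{M+N}x=z$. We write the iterates as $x_k=z+J(a_k,b_k,c_k)$.

The algorithm can reduce $b$ by short steps in the curved variable $a$ or, where $s$ is small, by much longer steps in the flat variable $c$. The measure is chosen so that both contribute comparably at all large times.

\begin{lemma}\label{lem:rec}
If $\varepsilon$ is small enough, then for every $k\ge1$ we have $b_k\ne0$ and
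\begin{equation}\label{eq:ac}
a_k=(-1)^k\nu_kb_k,\qquad c_k=(-1)^k\mu_k\Gamma b_k
\end{equation}
with numbers $0<\nu_k\le\frac14$ and $\mu_k>0$ which satisfy
\begin{equation}\label{eq:numu}
\nu_k\asymp|b_k|^\ell,\qquad\mu_k\asymp\gamma_k^{\rho^*-2},\qquad\text{where }\gamma_k:=|\Gamma b_k|/|b_k|.
\end{equation}
Moreover, with $T_k(s):=\nu_k+\mu_ks^2$,
\begin{equation}\label{eq:prod}
b_k(s)=\frac{\varepsilon}{1+T_k(s)}\prod_{i=1}^{k-1}\frac{1-T_i(s)}{1+T_i(s)}.
\end{equation}
\end{lemma}

\begin{proof}
From $\|x_k\|\le\|x\|$ and~\eqref{eq:section} we get $|b_k|,|c_k|\le\varepsilon$, and also $|a_k|\le1$ if $\varepsilon$ is small. Let $(A,B,C)$ be the gradient of the right-hand side of~\eqref{eq:section} at $(a_k,b_k,c_k)$. It is orthogonal to all vectors $(a,(-1)^{k-1}(a+\Gamma c),c)$, which means that
\[
A=(-1)^kB\qquad\text{and}\qquad C=(-1)^k\Gamma B.
\]
If $b_k=0$, this forces $a_k=c_k=0$. Otherwise it gives~\eqref{eq:ac} with positive $\nu_k,\mu_k$, together with
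\[
\phi'(|a_k|)=\psi'(|b_k|),\qquad\psi'(|c_k|)=\gamma_k\psi'(|b_k|).
\]
Thus $|a_k|\asymp|b_k|^{1+\ell}$ and $|c_k|\asymp\gamma_k^{\rho^*-1}|b_k|$. This is~\eqref{eq:numu}, with constants independent of $\varepsilon$. In particular $\nu_k\le\frac14$ for small $\varepsilon$.

Set $\nu_0=\mu_0=0$ and $T_0=0$, so that~\eqref{eq:ac} also holds for $k=0$. Assume inductively that $b_{k-1}\ne0$. The step $x_k-x_{k-1}$ lies in $M$ for odd $k$ and in $N$ for even $k$, whence
\[
b_k+(-1)^k(a_k+\Gamma c_k)=(1-T_{k-1})b_{k-1}.
\]
The right-hand side is nonzero, since $1-T_{k-1}$ has at most one zero in $(0,1)$. Therefore $b_k\ne0$ and $(1+T_k)b_k=(1-T_{k-1})b_{k-1}$, which proves~\eqref{eq:prod}.
\end{proof}

We fix such an $\varepsilon$ and put
\[
\tau_k:=1+\sum_{i=1}^k\mu_i,\qquad s_k:=\tfrac12\tau_k^{-1/2},\qquad\pi_k:=\prod_{i=1}^{k-1}\frac{1-\nu_i}{1+\nu_i}.
\]

\begin{lemma}\label{lem:asymp}
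For $k\ge1$ we have
\[
\tau_k\asymp k^{2/\rho^*},\qquad\mu_k\asymp k^{2/\rho^*-1},\qquad\pi_k\asymp k^{-1/(2\ell)}.
\]
Furthermore, $b_k\asymp\pi_k$ on $(0,s_k]$, and $b_k\ge-\eta_k$ on $(0,1)$ for numbers $\eta_k>0$ which tend to zero faster than any negative power of $k$.
\end{lemma}

\begin{proof}
The function $h(t)=\log\frac{1+t}{1-t}$ satisfies $h'\ge2$ on $[0,1)$ and $h'\le3$ on $[0,\frac12]$. If $T_i(s)<1$ for all $i<k$, then~\eqref{eq:prod} reads
\begin{equation}\label{eq:exp}
b_k(s)=\frac{\varepsilon\pi_k}{1+T_k(s)}\exp\Big(-\sum_{i=1}^{k-1}\big(h(\nu_i+\mu_is^2)-h(\nu_i)\big)\Big).
\end{equation}

\emph{Step 1: small values of $s$.} For $s\le s_k$ we have $\sum_{i\le k}\mu_is^2\le\frac14$, so $T_i(s)\le\frac12$ for $i\le k$. Hence~\eqref{eq:exp} gives $b_k(s)\asymp\pi_k$. Consequently the integrals of $b_k^2$ over $(0,s_k/2)$ and over $(s_k/2,s_k)$ are comparable, and
\[
|b_k|^2\lesssim\int_{s_k/2}^1b_k(s)^2s^{\lambda-1}\,\mathrm ds\lesssim s_k^{-2}|\Gamma b_k|^2 .
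\]
Thus $\tau_k^{-1/2}\lesssim\gamma_k\le1$. As $\rho^*\le2$, we obtain $1\lesssim\mu_k\lesssim\tau_k^{1-\rho^*/2}$ from~\eqref{eq:numu}. Since $1-y^{\rho^*/2}\asymp1-y$ on $[0,1]$, we also have
\begin{equation}\label{eq:tau}
\tau_k^{\rho^*/2}-\tau_{k-1}^{\rho^*/2}\asymp\mu_k\tau_k^{\rho^*/2-1}.
\end{equation}
It follows that $\tau_k\lesssim k^{2/\rho^*}$ and $\mu_k\lesssim k^{2/\rho^*-1}=k^{1-2/\rho}$.

\emph{Step 2: a bound for all $s$.} Choose $K\ge1$ such that $\mu_i\le m_k:=Kk^{1-2/\rho}$ whenever $i\le k$. If $s^2\le1/(2m_k)$, then $T_i(s)\le\frac34$ for $i\le k$, and~\eqref{eq:exp} gives
\[
0<b_k(s)\le\pi_ke^{-2s^2(\tau_k-1-\mu_k)}\le e^3\pi_ke^{-2s^2\tau_k}.
\]
If $s^2>1/(2m_k)$, then $1/m_k\lesssim T_i(s)\le2m_k$ for $1\le i\le k$. For every $T>0$ we have $|1-T|/(1+T)\le\exp(-2\min\{T,1/T\})$. So~\eqref{eq:prod} gives
\[
|b_k(s)|\le\eta_k:=\exp\big(-\theta(k-1)/m_k\big)
\]
for some constant $\theta>0$. As $k/m_k=k^{2/\rho}/K$, these numbers decay as claimed. Altogether,
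\begin{equation}\label{eq:all}
-\eta_k\le b_k(s)\le e^3\pi_ke^{-2s^2\tau_k}+\eta_k\qquad\text{for }0<s<1.
\end{equation}

\emph{Step 3: the exact orders.} Lemma~\ref{lem:energy} gives $|b_k|\lesssim k^{-1/\ell}$, so $\nu_k\lesssim1/k$. Therefore $\pi_k\ge\exp(-3\sum_{i<k}\nu_i)$ decays at most polynomially. By Step~1, $\tau_k$ grows at most polynomially, and hence $\eta_k\lesssim\pi_k\tau_k^{-\lambda/4-1/2}$. Integrating, with~\eqref{eq:all} for the upper bounds and Step~1 for the lower bounds, we find
\[
|b_k|\asymp\pi_k\tau_k^{-\lambda/4}\qquad\text{and}\qquad|\Gamma b_k|\asymp\pi_k\tau_k^{-\lambda/4-1/2}.
\]
So $\gamma_k\asymp\tau_k^{-1/2}$ and $\mu_k\asymp\tau_k^{1-\rho^*/2}$. Now~\eqref{eq:tau} yields the stated orders of $\tau_k$ and $\mu_k$.

By the choice of $\lambda$, we then have $\nu_k\asymp|b_k|^\ell\asymp\pi_k^\ell k^{-1/2}$. Thus
\[
\pi_{k+1}^{-\ell}-\pi_k^{-\ell}\asymp\pi_k^{-\ell}\nu_k\asymp k^{-1/2},
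\]
and summation gives $\pi_k^{-\ell}\asymp k^{1/2}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $X$ be a $\rho$-convex and $\sigma$-smooth space, $\sigma<\rho$, which has a $(\sigma,\rho)$-section. There are closed subspaces $M,N$ with closed sum and a point $x\in X$ such that the sequence~\eqref{eq:alg} satisfies
\[
\|x_n-x_{n-1}\|\gtrsim n^{\beta-1}\qquad\text{for all }n\ge1 .
\]
In particular, the bounds of Theorem~\ref{thm:upper} are attained up to constants. Moreover, for all large $n$,
\begin{enumerate}[(i)]
\item $\|u_n-\lim_ku_k\|\asymp n^\beta$ if $\beta<0$,
\item $\|u_n\|\gtrsim\sqrt{\log n}$ if $\beta=0$,
\item $\|u_n\|\asymp n^\beta$ if $\beta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the subspaces~\eqref{eq:MN} and the starting point chosen above. Put
\[
g_k:=(-1)^kc_k=\mu_k\Gamma b_k\qquad\text{and}\qquad f_k(s):=\mu_k\pi_k\,s\,\mathbf 1_{(0,s_k]}(s).
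\]
By Lemma~\ref{lem:asymp}, $g_k\asymp f_k$ on $(0,s_k]$ and $g_k+\mu_k\eta_k\gtrsim f_k\ge0$ on $(0,1)$. The same lemma gives
\[
|f_k|\asymp\mu_k\pi_ks_k^{1+\lambda/2}\asymp k^{2/\rho^*-1}\,k^{-1/(2\ell)}\,k^{-1/\rho^*-1/(2\ell)}=k^{\beta-1}.
\]
The third coordinate of $J^{-1}(x_k-x_{k-1})$ is $(-1)^k(g_k+g_{k-1})$, and $g_{k-1}\ge0$ on $(0,s_k]$. Hence $\|x_k-x_{k-1}\|\gtrsim|f_k|$, which is the first assertion.

All inner products $\langle f_i,f_k\rangle$ are nonnegative, and for $k/2\le i\le k$,
\[
\langle f_i,f_k\rangle=\frac{\mu_i\pi_i}{\mu_k\pi_k}|f_k|^2\asymp k^{2\beta-2}.
\]
So there is $\theta>0$ such that, for all $1\le m\le n$,
\begin{equation}\label{eq:drift}
\Big|\sum_{k=m}^ng_k\Big|\ge\theta\Big(\sum_{k=2m}^nk^{2\beta-1}\Big)^{1/2}-\sum_{k\ge m}\mu_k\eta_k .
\end{equation}
The last sum is finite and decays faster than any negative power of $m$.

For odd $n$ we have $u_{n+1}=u_n$, and the third coordinate of $J^{-1}u_n$ is
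\[
\sum_{k\le n,\ k\text{ odd}}(c_{k-1}-c_k)=\sum_{k=1}^ng_k .
\]
Taking $m=1$ in~\eqref{eq:drift} gives the lower bounds in (ii) and (iii). Letting $n\to\infty$ with $m$ even gives the lower bound in (i). The upper bounds follow from Theorem~\ref{thm:upper}.
\end{proof}

\begin{corollary}\label{cor:class}
If $\sigma^*<(\rho^*)^2$, then in every $\rho$-convex and $\sigma$-smooth space, for every pair of closed subspaces with closed sum, all trajectories have finite length and their summands converge. If $\sigma^*\ge(\rho^*)^2$, there is such a space, isomorphic to $\ell_2$, containing a pair with closed sum and a starting point for which $\|u_n\|\to\infty$ and $\|v_n\|\to\infty$.
\end{corollary}

\begin{proof}
The first part is Theorem~\ref{thm:upper}, or Theorem~\ref{thm:BM} if $\sigma=\rho=2$. For the second part apply Theorem~\ref{thm:lower} to $X_{\sigma,\rho}$ and note that $u_n+v_n$ is bounded.
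\end{proof}

\section{Convergence properties of the summands in $L_p$-spaces}

For $L_p$-spaces the exponent in~\eqref{eq:beta} becomes
\[
\beta=\frac{4-3p}{2(2-p)}\quad\text{if }1<p<2,\qquad\qquad\beta=\frac{p^2-4p+2}{p(p-2)}\quad\text{if }p>2.
\]
By Lemma~\ref{lem:spaces}, Theorem~\ref{thm:lower} applies to $L_p[0,1]$ with these values. The space $\ell_p$, $p\neq2$, contains no copy of $\ell_2$, so we reach it by finite-dimensional approximation.

\begin{theorem}\label{thm:Lp}
Let $1<p<\infty$ and let $X$ be an infinite-dimensional $L_p$-space. The following assertions are equivalent, where (ii)--(iv) refer to all pairs of closed subspaces of $X$ with closed sum and all starting points:
\begin{enumerate}[(i)]
\item $4/3<p<2+\sqrt2$,
\item the trajectories of the alternating algorithm have finite length,
\item the summands $u_n$ and $v_n$ converge,
\item the summands $u_n$ and $v_n$ are bounded.
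\end{enumerate}
\end{theorem}

\begin{proof}
Corollary~\ref{cor:class} shows that (i) implies (ii), and clearly (ii)$\Rightarrow$(iii)$\Rightarrow$(iv). Suppose that (i) fails, so that $\beta\ge0$. Since $X$ contains $\ell_p$ isometrically, it suffices to find unbounded summands in $\ell_p$.

Consider the example of Theorem~\ref{thm:lower} in $L_p[0,1]$. Given $i\in\mathbb N$, choose $n_i$ with $\|u_{n_i}\|>4^i\|x\|$. Let $H_1$ be the span of $c_0,\dots,c_{n_i}$, and let $H_0$ be the span of $a_0,\dots,a_{n_i}$ and $\Gamma H_1$. Define $M'$ and $N'$ as in~\eqref{eq:MN}, but with $a\in H_0$ and $c\in H_1$. These finite-dimensional subspaces of $M$ and $N$ contain the respective steps up to time $n_i$. The first $n_i$ iterates for $(M',N')$ are therefore the same as for $(M,N)$. By~\eqref{eq:split}, every $y\in M'+N'=J(H_0\times H_0\times H_1)$ is a sum of elements of $M'$ and $N'$ of norm at most $\kappa\|y\|$, where $\kappa$ does not depend on $i$.

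Let $Q_m$ be the operator of averaging over the dyadic intervals of length $2^{-m}$. Its range is isometric to $\ell_p^{2^m}$. On the finite-dimensional space $\mathbb Rx+M'+N'$, the functions $\|Q_m\cdot\|$ are norms for large $m$ and converge to $\|\cdot\|$ uniformly on bounded sets. By compactness and uniqueness, best approximations from $M'$ and $N'$ depend continuously on the point and on the norm. The same is then true of the first $n_i$ iterates.

Applying $Q_m$ with $m$ large and normalising, we obtain a space $\ell_p^{d_i}$, subspaces $M^{(i)},N^{(i)}$ and a starting point $x^{(i)}$ of norm one with $\|u^{(i)}_{n_i}\|>4^i$. The decomposition above holds for this pair with constant $2\kappa$.

In the $\ell_p$-sum of the spaces $\ell_p^{d_i}$, take the $\ell_p$-sums of the $M^{(i)}$ and of the $N^{(i)}$. By the uniform bound $2\kappa$, their sum is the $\ell_p$-sum of the spaces $M^{(i)}+N^{(i)}$, which is closed. The metric projections act on each block separately. For the starting point $(2^{-i}x^{(i)})_i$ we therefore get $\|u_{n_i}\|>2^i$ for all $i$.
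\end{proof}

Our last example shows that, for large $p$, no special choice of subspaces is needed.

\begin{example}\label{ex:cube}
Let $p>3+\sqrt5$ and $X=L_p([0,1]^3)$ with Lebesgue measure. Let $M$ consist of the functions of $(s,w)$ and $N$ of the functions of $(t,w)$. These are the ranges of two commuting averaging projections, so $M+N$ is closed. We construct $x\in X$ with $\|u_n\|\to\infty$.

Put $j(y)=|y|^{p-2}y$. The value $(P_Mf)(s,w)$ is the solution $y$ of $\int_0^1j(f(s,t,w)-y)\,\mathrm dt=0$, and similarly for $P_N$. The algorithm thus acts separately for each $w$, and we first work on the square.

For $0<\alpha<\frac12$, define $\varepsilon\in(0,\frac12)$ by $(1-\alpha)\varepsilon^{p-1}=\alpha(1-\varepsilon)^{p-1}$, and set
\[
Z=\alpha^{-2/p},\qquad B=(\varepsilon\alpha)^{1/(p-2)}Z\asymp\alpha^{\frac{p}{(p-1)(p-2)}-\frac2p}.
\]
As $\alpha\to0$ we have $\alpha^{1/p}B\to0$. We also have $B\to\infty$, because $p^2-6p+4>0$. Let $A=[0,\alpha)$ and $h=\mathbf 1_{[0,\alpha/2)}-\mathbf 1_{[\alpha/2,\alpha)}$. The function
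\[
f_\alpha(s,t)=Zh(s)h(t)+B\mathbf 1_A(t)
\]
has norm at most $2$ for small $\alpha$. By induction, its $k$-th iterate, $k\ge1$, equals
\[
Zh(s)h(t)+g_{k-1}(t)-g_k(s)\quad\text{or}\quad Zh(s)h(t)+g_k(t)-g_{k-1}(s)
\]
according as $k$ is odd or even. Here $g_k$ takes a value $\xi_k$ on $A$ and a value $\zeta_k$ elsewhere, with $\xi_0=B$, $\zeta_0=0$ and
\begin{align*}
\alpha\,j(\xi_{k-1}-\zeta_k)&=(1-\alpha)\,j(\zeta_k-\zeta_{k-1}),\\
\alpha\,\chi(\xi_{k-1}-\xi_k)&=(1-\alpha)\,j(\xi_k-\zeta_{k-1}),
\end{align*}
where $\chi(y)=\frac12(j(y+Z)+j(y-Z))$. The function $\chi$ is odd, and $\chi'\ge Z^{p-2}$ by the convexity of $|\cdot|^{p-2}$.

Let $\Delta_k=\xi_k-\zeta_k$ and assume that $0<\Delta_{k-1}\le B$. The first equation gives $\zeta_k-\zeta_{k-1}=\varepsilon\Delta_{k-1}$. The second gives $\zeta_{k-1}\le\xi_k\le\xi_{k-1}$ and
\[
\xi_{k-1}-\xi_k\le\frac{\Delta_{k-1}^{p-1}}{\alpha Z^{p-2}}\le\varepsilon\Delta_{k-1}.
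\]
Hence $0<\Delta_k\le(1-\varepsilon)\Delta_{k-1}$ for all $k$, and $\xi_k+\zeta_k$ is nondecreasing. So $g_k$ converges uniformly to a constant which is at least $B/2$. For odd $n$, the summand in $M$ is $g_n(s)$.

Finally, choose $\alpha_i$ so small that $\|f_{\alpha_i}\|\le2$ and the corresponding $B_i$ satisfies $B_i^p\ge2^i$. Define $x(s,t,w)=f_{\alpha_i}(s,t)$ for $2^{-i}<w\le2^{1-i}$, $i\ge1$. Then $\|x\|\le2$, while Fatou's lemma yields
\[
\liminf_{n\to\infty}\|u_n\|^p\ge\sum_{i=1}^\infty2^{-i}(B_i/2)^p=\infty .
\]
\end{example}

\begin{remark}
We do not know whether $3+\sqrt5$ is the critical exponent for the pair in Example~\ref{ex:cube}. For $L_p[0,1]$ with $p=4/3$ or $p=2+\sqrt2$, the worst-case length is of exact order $\log n$, but our results only place the worst-case growth of the summands between $\sqrt{\log n}$ and $\log n$.
\end{remark}

\end{document}
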